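# Sharp Limits of Minimax Programs for Mutual Information Based Matching

Claude

*Autonomous unpublished manuscript*

## Abstract

Sun and Nikolaev (2016) select a control group by minimizing the summed mutual information (MI) between the treatment and each covariate. To remove the nonlinearity, they minimize the largest of a set of linear bin scores, and state that this is exact. This paper determines how accurate such minimax programs can be in the worst case. The setting has $K\ge3$ binned covariates, equal group sizes, optimal MI at most a small number $\eta$, and treated bin counts tending to infinity.

The original program is not exact: its worst-case MI is $\Theta(K\eta^{1/3})$. Reversing its direction and breaking ties lexicographically gives $\Theta(K\eta^{1/2})$, and no score that is strictly unimodal in the bin count achieves a better order. Continuous two-sided scores of the control-to-treated ratio do much worse, since their worst-case MI tends to an explicit positive constant as $\eta\to0$. The cause is a sharp threshold. Feasible tolerances $[\ell,u]$ on these ratios cost only a constant factor in MI when $u/\ell>(K-1)^2$. Otherwise they can force the worst balance they permit, even when a nearly perfect match exists.

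**Keywords:** Observational Causal Inference, Mutual Information, Matching, Lexicographic Optimization, Lower Bounds

## 1. Introduction

Matching seeks a group of untreated units whose covariate distributions resemble those of a treatment group. Sun and Nikolaev (2016) measure the resemblance by the MI between the treatment indicator and the covariates. They find the marginal version of this objective, a sum over covariates, to be the more useful one in practice.

Their main device replaces this nonlinear sum by a minimax objective. Each bin receives a score that is linear in the number of controls selected from it, and a mixed integer program (MIP) minimizes the largest score. The device is derived for one covariate and then applied to many. Their Section 4.3 states that the resulting Algorithm 2 returns an optimal group.

This paper asks how much the device loses, and how far a better score could reduce the loss. Suppose that there are $K\ge3$ covariates, the groups have equal sizes, all bins hold many treated units, and the optimal MI is at most a small $\eta$. With ties broken lexicographically, the answers are as follows.

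| Quantity whose largest value is minimized | Worst-case MI | Result |
|---|---|---|
| Relative excess of controls (the original program) | $\Theta(K\eta^{1/3})$ | Theorem 3 |
| Relative shortage of controls | $\Theta(K\eta^{1/2})$ | Theorems 4 and 9 |
| Distance of a bin's treated share from $1/2$ | tends to $K(\log2-h(1/K))$ as $\eta\to0$ | Theorem 8 |
| Any strictly unimodal score | $\Omega(K\eta^{1/2})$ | Theorem 9 |

Here $h$ is the binary entropy, and logarithms are natural. The constants hidden in the table are absolute. All lower bounds hold however ties are broken.

First, these results settle how far the minimax device can be improved. Its exponent can be raised from $1/3$ to $1/2$, and no further.

Second, they show that guarding against both excess and shortage can be much worse than guarding against either one. The same effect arises when balance is imposed through constraints. Theorem 7 identifies exactly which ratio tolerances are safe in large samples.

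The paper is organized as follows. Section 2 reviews earlier work, and Section 3 defines the problem. Section 4 analyzes the two one-sided programs. Section 5 treats tolerances, two-sided programs and general scores. Section 6 discusses limitations, and Section 7 concludes.

## 2. Balance Optimization with Several Covariates

Direct optimization of balance was developed by Zubizarreta (2012), whose MIPs can also impose balance constraints, and by Nikolaev et al. (2013). Sauppe et al. (2014) study its complexity and approximability. Minimizing the total absolute imbalance is polynomially solvable for two covariates and NP-hard for three (Bennett et al., 2020; Hochbaum and Rao, 2020). The present bounds are of a different kind. They are unconditional, and concern what is lost when a substitute objective is optimized exactly.

For one covariate, there is a good reason to expect a minimax program to work. The feasible count vectors then lie in a base polyhedron, where lexicographic optimization is closely tied to convex minimization (Fujishige, 1980; Frank and Murota, 2022). Several covariates destroy this structure.

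Bertsimas et al. (2011) bound the total utility lost by max-min fair allocations. The sensitivity of lexicographic optima is studied by Henzinger et al. (2022) and Abernethy et al. (2024). These works do not bound an imbalance in terms of its optimal value, and no earlier bounds of this kind appear to be available for the programs considered here.

Three ingredients below are borrowed. The comparison of MI with triangular discrimination is due to Topsøe (2000). Rounding a basic solution is standard, as in Lenstra et al. (1990). The alternation of forced additions and deletions in Section 5 resembles the alternating trees used for hypergraph matching (Haxell, 1995).

## 3. Problem Definition

This section states the matching problem, records some elementary inequalities, and defines minimax programs.

### 3.1 The Matching Problem

An instance has $K\ge3$ covariates, $N$ treated units and a control pool $\mathcal C$ with $|\mathcal C|>N$. Covariate $k$ partitions the units into a set $M_k$ of bins, and $M$ is the disjoint union of these sets. Bin $m$ holds $T_m\ge1$ treated units and $C_m$ pool units. Put
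$$\mu=|M|/N\le K/\min_mT_m .$$

For $H\subseteq\mathcal C$, let $H_m$ count the units of $H$ in bin $m$. A *control group* is a subset of $\mathcal C$ of size $N$. For a control group $S$, the MI between the treatment and covariate $k$ is
$$I_k(S)=\frac1{2N}\sum_{m\in M_k}\phi(S_m,T_m),\qquad \phi(s,t)=s\log\frac{2s}{s+t}+t\log\frac{2t}{s+t}.$$
The MIM-Marginal problem is to minimize $F(S)=\sum_kI_k(S)$. Throughout, $G$ denotes an optimal group and $F^*=F(G)$.

Two auxiliary measures will be used. With $\chi(s,t)=(s-t)^2/(s+t)$, let
$$D(H)=\sum_{m\in M}\chi(H_m,T_m),\qquad V_k(S)=\frac1{2N}\sum_{m\in M_k}|S_m-T_m|.$$
The total variation distance $V_k$ bounds the matching bias for any untreated response in $[0,1]$ that depends only on the bin of covariate $k$.

With $z=(s-t)/(s+t)$, one has $\phi(s,t)=(s+t)\sum_{i\ge1}z^{2i}/(2i(2i-1))$. Hence $\chi/2\le\phi\le\chi$. Together with the Cauchy–Schwarz inequality, this gives
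$$\frac{D(S)}{4N}\le F(S)\le\frac{D(S)}{2N},\qquad I_k(S)\le V_k(S)\le\sqrt{2I_k(S)}. \tag{1}$$
If some bins of covariate $k$ together hold $xN$ selected units and $yN$ treated units, Cauchy–Schwarz also gives
$$I_k(S)\ge\chi(x,y)/4. \tag{2}$$
Finally, $\chi(s,t)$ lies between $(\sqrt s-\sqrt t)^2$ and twice this value. Therefore $\chi(s',t)\le4\chi(s,t)+4|s'-s|$, and for all $H,H'\subseteq\mathcal C$,
$$D(H')\le4D(H)+4K|H\triangle H'|. \tag{3}$$

An instance is *uniform* if every covariate has $L$ bins, each with $\tau$ treated units, so that $N=L\tau$. All lower bounds use uniform instances.

### 3.2 Minimax Programs

A *score* is a real function $\psi(s,t)$ of integers $s\ge0$ and $t\ge1$ that is strictly unimodal in $s$:
$$\psi(y,t)<\max\{\psi(x,t),\psi(z,t)\}\quad\text{whenever }x<y<z. \tag{4}$$
Strictly monotone functions qualify, as do $|s-t|$ and $\phi(s,t)$. Write $\psi_m(S)=\psi(S_m,T_m)$.

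A *minimax solution* is a control group that minimizes $\max_m\psi_m(S)$. A *lexicographic solution* minimizes the largest score, then the second largest, and so on.

The large-sample worst case $W_\psi(\eta)$ is defined as follows. Take the supremum of $F(S)$ over all lexicographic solutions of all $K$-covariate instances with $F^*\le\eta$ and $\min_mT_m\ge\tau$. This supremum is nonincreasing in $\tau$, and $W_\psi(\eta)$ is its limit as $\tau\to\infty$.

The two sides of the linear condition of Sun and Nikolaev (2016, Theorem 4) give the scores
$$\psi^+(s,t)=\frac{s-0.53}{t},\qquad \psi^-(s,t)=-\frac{s+0.47}{t}.$$
Their Algorithm 2 first minimizes $\max_m\psi^+_m$, and then repeatedly fixes a bin and reoptimizes the others. The previous solution remains feasible at each step. Thus every output is a minimax solution for $\psi^+$.

The linear condition is slightly inexact even for one covariate. Take treated counts $(1,4)$, pool counts $(3,3)$ and a target of two controls. The selection $(0,2)$ satisfies the condition. However, their objective (3) equals $16/729$ there and has the smaller value $64/3125$ at $(1,1)$. This is a small-count effect, whereas the losses established below persist for arbitrarily large counts.

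## 4. One-Sided Programs

This section derives two general lemmas and applies them to $\psi^+$ and $\psi^-$.

### 4.1 Analyses of Optimality Conditions

For a weight vector $x\in[0,1]^{\mathcal C}$, let $x_m$ be the weight in bin $m$ and $|x|$ the total weight.

**Lemma 1** *For every weight vector $x$, there are sets $H^-,H^+\subseteq\mathcal C$ with $H^-_m\le x_m\le H^+_m$ for all $m$, $|H^-|\ge|x|-|M|$ and $|H^+|\le|x|+|M|$.*

**Proof** The weight vectors with the same bin totals as $x$ form a polytope, and all have total weight $|x|$. A vertex has at most $|M|$ fractional coordinates. Round them down to obtain $H^-$ and up to obtain $H^+$. ■

**Lemma 2** *Let $S$ be a lexicographic solution, $H$ a control group and $\lambda$ a real number. Suppose that $\psi_m(H)\le\psi_m(S)$ whenever $\psi_m(H)\ge\lambda$. Then $\psi_m(H)=\psi_m(S)$ whenever $\psi_m(S)\ge\lambda$.*

**Proof** For every $\lambda'\ge\lambda$, the set $\{m:\psi_m(H)\ge\lambda'\}$ is contained in $\{m:\psi_m(S)\ge\lambda'\}$. A bin $m$ violating the conclusion has $\psi_m(H)<\psi_m(S)$, which makes the containment strict at $\lambda'=\psi_m(S)$. Then $H$ is lexicographically better than $S$, a contradiction. ■

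### 4.2 Minimizing the Largest Excess

**Theorem 3** *(a) Every minimax solution $S$ for $\psi^+$ satisfies, for every $k$,*
$$I_k(S)\le V_k(S)\le4(F^*)^{1/3}+3\sqrt\mu .$$
*(b) Let $0<\eta\le1/200$. There are uniform instances with arbitrarily large $\tau$ and $F^*\le\eta$ in which every minimax solution for $\psi^+$ has $F(S)\ge K\eta^{1/3}/48$.*

**Proof** (a) Let $r=\max_m\psi_m^+(S)$, so that $S_m\le rT_m+0.53$. If $r\le1$, then $S_m\le T_m$ for all $m$, and $S$ is a perfect match. Otherwise put $\beta=1-1/r\in(0,1)$. Since $S_m-T_m\le\beta S_m+1$,
$$V_k(S)\le\beta+\mu. \tag{5}$$

The next step shows that, if $\beta$ is large, then $S$ is close to $G$. No control group $H$ has $H_m\le rT_m$ for all $m$, since all its scores would be below $r$. By Lemma 1, every weight vector with $x_m\le rT_m$ for all $m$ therefore has $|x|\le N+|M|$.

Put $\bar r=(1+r)/2$. Starting from the indicator of $G$, lower weights to obtain a vector $y$ with $y_m\le\bar rT_m$ for all $m$, losing weight at most $\sum_m(G_m-\bar rT_m)^+$. If $G_m>\bar rT_m$, then
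$$\frac{G_m-T_m}{G_m+T_m}\ge\frac{r-1}{r+3}\ge\frac\beta4 ,$$
so $G_m-T_m\le4\chi(G_m,T_m)/\beta$. By (1), the weight lost is at most $16NF^*/\beta$.

Deleting at most $|M|$ units from $S$ gives a set $\tilde S$ with $\tilde S_m\le rT_m$ for all $m$. Add weight $\beta/2$ to $y$ on each unit of $\tilde S\setminus G$. The result has weight at most $\bar rT_m+\beta rT_m/2=rT_m$ in bin $m$. Consequently,
$$N-16NF^*/\beta+\tfrac\beta2|\tilde S\setminus G|\le N+|M| .$$
Since $V_k(S)\le V_k(G)+|S\setminus G|/N$, it follows that
$$V_k(S)\le\sqrt{2F^*}+32F^*/\beta^2+3\mu/\beta. \tag{6}$$

Let $\beta_0=4(F^*)^{1/3}+2\sqrt\mu$. If $\beta_0\ge1$, the claim is trivial. Otherwise $F^*,\mu<1$, and the claim follows from (5) when $\beta\le\beta_0$ and from (6) when $\beta>\beta_0$.

(b) Put $j=\lceil\eta^{-1/3}\rceil\ge4$, $\epsilon=1/j$, $L=2j^3$ and $d=j^2=\epsilon L/2$. Let $\tau$ be any multiple of $j^2$, and put $q=(1+\epsilon)\tau$. First take three covariates, with bins numbered $1,\dots,L$. The pool has three kinds of units.

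- There are $N-dq$ *base* units, spread as evenly as possible over the types $(i,i,i)$ with $i>d$. Each such type has between $(1-\epsilon^2)\tau$ and $\tau$ units.
- There are $N$ *straight* units of each type $(i,i,v)$ with $i\le d<v$.
- There are $N$ *shifted* units of each type $(i,i+1,v)$ with $i<d$ and $1\le v\le L$.

Because the instance is uniform, a minimax solution minimizes the largest count. Some group has all counts at most $q$. Indeed, take all base units and $q$ straight units for each $i\le d$. Their third values can be chosen to respect the bound, because $(L-d)q\ge N$.

Now let $S$ be any group with all counts at most $q$. It has at least $dq$ non-base units, and these lie in bins $1,\dots,d$ of both of the first two covariates. Each of these bins therefore holds exactly $q$ units. Hence the first and second values of the non-base units have equal sums. The difference of these sums is the number of shifted units, so $S$ has none. Bins $1,\dots,d$ of covariate 3 are thus empty, and (2) gives $I_3(S)\ge\epsilon/8$.

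A much better group consists of all base units, $q$ shifted units for each $i<d$, and $q$ straight units with $i=d$. After the base units are placed, the bins $v>d$ of covariate 3 lack $d\epsilon\tau\ge q$ units in total. The straight units fit there, and the shifted units can fill all remaining deficits. Covariate 3 is then perfectly balanced.

In the first two covariates, the contributions to $D$ are as follows.

- Bins with count $q$ contribute at most $2d\cdot\epsilon^2\tau/2=\tau$.
- Bins numbered above $d$ contribute at most $2L\epsilon^4\tau\le\tau$.
- Bins $1$ and $d$ of covariate 2 have counts $0$ and $2q$, and contribute at most $\tau$ each.

By (1), $F^*\le4\tau/(2N)=\epsilon^3\le\eta$.

For $K>3$, add copies of covariate 3. The bound on $F^*$ is unchanged, and every minimax solution has $F(S)\ge(K-2)\epsilon/8\ge K\eta^{1/3}/48$. ■

Part (b) uses only that the score is strictly increasing. Replacing the linear score by the exact increment $\phi(s+1,t)-\phi(s,t)$ therefore does not help. The forcing argument is linear, so allowing fractional weights in $[0,1]$ does not help either.

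### 4.3 Minimizing the Largest Shortage

**Theorem 4** *Every lexicographic solution $S$ for $\psi^-$ satisfies, for every $k$,*
$$I_k(S)\le V_k(S)\le8\sqrt{F^*}+3\mu .$$

**Proof** Let $r=\min\{(S_m+0.47)/T_m:S_m<C_m\}$, attained at a bin $m_0$, and put $\beta=(1-r)^+$. If $S_m<C_m$, then $T_m-S_m\le\beta T_m+1$. If $S_m=C_m$, then $T_m-S_m\le T_m-G_m$. Hence
$$V_k(S)\le\beta+\mu+\sqrt{2F^*}. \tag{7}$$
It remains to bound $\beta$, which may be assumed positive.

No control group $H$ satisfies
$$H_m\ge\min\{C_m,rT_m\}\quad\text{for all }m. \tag{8}$$
For such a group, $\psi^-_m(H)\ge-r$ would imply $H_m=C_m\ge S_m$. Lemma 2 with $\lambda=-r$ would then give $H_{m_0}=S_{m_0}<\min\{C_{m_0},rT_{m_0}\}$, contradicting (8). A smaller set satisfying (8) could be extended to a control group. By Lemma 1, every weight vector satisfying (8) thus has total weight above $N-|M|$.

Give each unit of $G$ weight $1-\beta/2$, and raise weights bin by bin until (8) holds. Bin $m$ needs a raise only if $(1-\beta/2)G_m<(1-\beta)T_m$, which implies $G_m<(1-\beta/2)T_m$. The raise is then at most
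$$T_m-G_m\le4\chi(G_m,T_m)/\beta .$$
By (1), the final weight is at most $(1-\beta/2)N+16NF^*/\beta$. Therefore $\beta^2<32F^*+2\mu\beta$, which gives $\beta\le\sqrt{32F^*}+2\mu$. Substitute this into (7). ■

For comparison, (1) gives $V_k(G)\le\sqrt{2F^*}$. Up to a constant factor and the term $3\mu$, the reversed program has the same bias guarantee as exact MI minimization.

## 5. Two-Sided Programs and General Scores

This section first studies hard constraints on the ratios $S_m/T_m$. The results then yield the exact limit for two-sided scores and a lower bound for all scores.

### 5.1 A Threshold for Balance Tolerances

Let $0<\ell<1<u$. A group *meets the tolerances* $[\ell,u]$ if $\ell T_m\le S_m\le uT_m$ for all $m$. Define
$$J(\ell,u)=\frac{(1-\ell)\phi(u,1)+(u-1)\phi(\ell,1)}{2(u-\ell)}\ \ge\ \frac{(1-\ell)(u-1)}{4(u+1)}, \tag{9}$$
where the inequality follows from $\phi\ge\chi/2$.

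Let $c_0+c_1x$ be the chord of the convex function $\phi(x,1)$ over $[\ell,u]$. Then $c_0+c_1=2J(\ell,u)$, and by homogeneity,
$$\phi(s,t)\le c_0t+c_1s\quad\text{when }\ell t\le s\le ut. \tag{10}$$
Summing over bins shows that every group meeting the tolerances has $I_k\le J(\ell,u)$. The first lemma shows that narrow tolerances can force equality.

**Lemma 5** *Let $0<p<\tau<q\le(K-1)^2p$ be integers. Let $L$ be a multiple of $(K-1)(q-p)$ with $L\ge K(K-1)(q-p)$. There is a uniform instance with $F^*\le K^2/L$ in which some control group has all counts in $[p,q]$, and every such group has $I_k=J(p/\tau,q/\tau)$ for all $k$.*

**Proof** In each covariate, call $L_+=L(\tau-p)/(q-p)$ bins *high* and the other $L_-=L(q-\tau)/(q-p)$ bins *low*. Then $qL_++pL_-=N$, and $d=\min\{L_+,L_-/(K-1)\}$ is an integer with $d\ge K$.

Form $d$ layers, each containing one high bin and $K-1$ low bins of every covariate. The remaining bins are *spare*, and they are either all high or all low. Number the spare bins alike in all covariates. The pool consists of the following units.

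- For $1\le i\le d$, there is a set $B_i$ of $q+(K-1)p$ units. In each covariate, $q$ of them lie in the high bin of layer $i$, and $p$ lie in each low bin of layer $i$. They are arranged so that every unit lies in at least one low bin. This is possible because $K$ sets of size $(K-1)p$ can cover $B_i$ when $q\le(K-1)^2p$.
- For $1\le i<d$, there is a set $E_i$ of $K\tau$ units. In each covariate, $\tau$ of them lie in the high bin of layer $i$, and $\tau$ lie in each low bin of layer $i+1$. They are arranged so that every unit lies in exactly one high bin.
- For each spare number $v$, there are $q$ units lying in spare bin $v$ of every covariate.

Take all the sets $B_i$, together with $q$ units for each high spare number or $p$ units for each low one. This is a control group with count $q$ in every high bin and $p$ in every low bin.

Conversely, let $S$ have all counts in $[p,q]$. Each low bin of layer 1 contains only $p$ pool units, so all of them are selected. Hence $B_1\subseteq S$. This fills the high bins of layer 1, so $S$ avoids $E_1$. Only $p$ units now remain available in each low bin of layer 2, so $B_2\subseteq S$. By induction, $S$ contains every $B_i$ and avoids every $E_i$.

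The condition $|S|=N$ then forces every spare bin to count $q$ if the spare bins are high, and to count $p$ if they are low. Thus
$$I_k(S)=\frac{L_+\phi(q,\tau)+L_-\phi(p,\tau)}{2N}=J(p/\tau,q/\tau).$$

Finally, take all the sets $E_i$ and $\tau$ units for each spare number. Every bin has count $\tau$, except for $K$ empty bins in each covariate. Add any $K\tau$ units from the sets $B_i$. The resulting control group has $V_k\le K/L$, so $F^*\le K^2/L$ by (1). ■

The second lemma shows that this cascade dies out as soon as the tolerances are wider.

**Lemma 6** *Let $0<\ell<1<u$ with $u>(K-1)^2\ell$. There are constants $\tau_0$ and $\Gamma$, depending only on $K,\ell,u$, with the following property. If all $T_m\ge\tau_0$, then for every control group $S$ there is a control group $H$ with $F(H)\le\Gamma F^*$ and*
$$\min\{\ell T_m,S_m\}\le H_m\le\max\{uT_m,S_m\}\quad\text{for all }m.$$

**Proof** See Appendix A. ■

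**Theorem 7** *(Threshold for Tolerances) Let $0<\ell<1<u$.*

*(a) Suppose that $u/\ell>(K-1)^2$, and let $\tau_0,\Gamma$ be as in Lemma 6. If all $T_m\ge\tau_0$ and some control group meets the tolerances, then some control group meets them with $F\le\Gamma F^*$.*

*(b) Suppose that $u/\ell\le(K-1)^2$, and let $\eta>0$. There are uniform instances with arbitrarily large $\tau$ and $F^*\le\eta$ in which the tolerances can be met, but every group meeting them has $I_k\ge J(\ell,u)-\eta$ for all $k$.*

**Proof** For (a), apply Lemma 6 to a group meeting the tolerances. For (b), apply Lemma 5 with $p=\lceil\ell\tau\rceil$ and $q=\lfloor u\tau\rfloor$, taking $\tau$ and then $L$ large, and use the continuity of $J$. ■

### 5.2 Two-Sided Scores

Let $\rho:[0,\infty)\to\mathbb R$ be continuous, strictly decreasing on $[0,1]$ and strictly increasing on $[1,\infty)$. By the intermediate value theorem and monotonicity, there is a unique pair $0<\ell<1<u$ with
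$$\rho(\ell)=\rho(u),\qquad u=(K-1)^2\ell .$$

**Theorem 8** *For the score $\psi(s,t)=\rho(s/t)$ and this pair, $\lim_{\eta\to0}W_\psi(\eta)=KJ(\ell,u)$.*

**Proof** In the instances of Theorem 7(b), some group has all scores at most $\rho(\ell)$. Every minimax solution therefore meets the tolerances $[\ell,u]$. This proves the lower bound.

For the upper bound, take $\ell_1<\ell$ and $u_1>u$, close to $\ell$ and $u$, with a common value $\lambda_1=\rho(\ell_1)=\rho(u_1)$. Let $S$ be a lexicographic solution of an instance with $F^*\le\eta$ and all $T_m$ sufficiently large. Let $H$ be given by Lemma 6 for $[\ell_1,u_1]$.

Each ratio $H_m/T_m$ lies either in $[\ell_1,u_1]$ or between this interval and $S_m/T_m$. Hence $\psi_m(H)\le\max\{\lambda_1,\psi_m(S)\}$.

Call $m$ *outlying* if $\psi_m(S)>\lambda_1$. Lemma 2, applied with $\lambda$ slightly above $\lambda_1$, shows that $\psi_m(H)=\psi_m(S)$ in every outlying bin. The two ratios are then on the same side of 1, so $H_m=S_m$.

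In an outlying bin the ratio is bounded away from 1, so $S_m+T_m=O(\chi(H_m,T_m))$. Inequality (10) for $[\ell_1,u_1]$ therefore holds there with an error $O(\chi(H_m,T_m))$, and it holds without error elsewhere. Summing gives
$$F(S)\le KJ(\ell_1,u_1)+O(D(H)/N)\le KJ(\ell_1,u_1)+O(\eta),$$
with constants depending only on $K,\ell_1,u_1$. Let $\eta\to0$, and then let $(\ell_1,u_1)\to(\ell,u)$. ■

For example, $\rho(x)=|1/(1+x)-1/2|$ is the distance of a bin's treated share from $1/2$. Here $u=1/\ell=K-1$, and
$$J(\ell,u)=\log2-h(1/K).$$
No covariate can have MI above $\log2$. For $K=25$, the worst case already exceeds three quarters of this maximum in every covariate, although $F^*$ is arbitrarily small.

### 5.3 A Lower Bound for Every Score

**Theorem 9** *Let $\psi$ be any score and $0<\eta\le1/200$. There are uniform instances with arbitrarily large $\tau$ and $F^*\le\eta$ in which every minimax solution has $F(S)\ge K\sqrt\eta/600$.*

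**Proof** Put $j=\lceil\sqrt{2/\eta}\,\rceil\ge20$ and $\epsilon=1/j$. Then $2\epsilon^2\le\eta$ and $\epsilon\ge\frac23\sqrt\eta$. All counts below are rational multiples of $\tau$, and the multipliers that must be cleared depend only on $j$. Choose $\tau$ large and divisible by their denominators. Write $\psi(s)$ for $\psi(s,\tau)$, and let
$$\lambda=\max\{\psi((1-\epsilon)\tau),\ \psi((1+\epsilon)\tau)\}.$$

*Case 1: $\lambda'=\min\{\psi(\tau/2),\psi(3\tau/2)\}$ exceeds $\lambda$.* By (4), the counts with score at most $\lambda'$ form an integer interval $[p,q]$ with
$$\tau/2\le p\le(1-\epsilon)\tau,\qquad(1+\epsilon)\tau\le q\le3\tau/2 .$$
Moreover, $p=\tau/2$ or $q=3\tau/2$. Since $q\le3p$, Lemma 5 applies, and $F^*\le\eta$ for large $L$. Every minimax solution has all counts in $[p,q]$. By (9), it has $F(S)\ge K\epsilon/20$.

The other two cases share a construction with three covariates and $L=6j$. *Mark* $wL$ bins in each of covariates 1 and 2, and $\sigma L$ bins in covariate 3, where $w$ and $\sigma$ are given below. The *pattern* of a unit records which of its three bins are marked. The pool has $N$ units of every type whose pattern is $100$, $010$ or $111$.

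Suppose that a fraction $x$ of a control group has pattern $111$. Then its marked fractions in covariates 1 and 2 sum to $1+x$, and its marked fraction in covariate 3 is $x$.

For $x\in\{\epsilon,\sigma\}$, let $S(x)$ have a fraction $x$ of pattern $111$ and equal numbers of the other two patterns. Spread its units evenly over the marked bins, and over the unmarked bins, of each covariate. The ratios $S_m/T_m$ are then
$$\frac{1+x}{2w},\quad\frac{1-x}{2(1-w)}\quad\text{in covariates 1 and 2},\qquad\frac x\sigma,\quad\frac{1-x}{1-\sigma}\quad\text{in covariate 3}. \tag{11}$$

*Case 2: $\psi(\tau/2)\le\lambda$.* By (4), $\lambda=\psi((1+\epsilon)\tau)$. Also by (4), all counts in $[\tau/2,(1+\epsilon)\tau]$ have score at most $\lambda$, and all larger counts have score above $\lambda$.

Take $w=1/2$ and $\sigma=3\epsilon/2$. For $x=\epsilon$, the ratios (11) lie in $[1/2,1+\epsilon]$. Every minimax solution therefore has all ratios at most $1+\epsilon$. This gives $1+x\le2w(1+\epsilon)$, so $x\le\epsilon$. By (2),
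$$I_3\ge\chi(\epsilon,3\epsilon/2)/4=\epsilon/40 .$$

*Case 3: $\psi(3\tau/2)\le\lambda$.* Symmetrically, all counts in $[(1-\epsilon)\tau,3\tau/2]$ have score at most $\lambda$, and all smaller counts have score above $\lambda$.

Take $w=1/2+\epsilon$ and $\sigma=2\epsilon/3$. For $x=\epsilon$, the ratios (11) lie in $[1-\epsilon,3/2]$. Every minimax solution therefore has $1+x\ge2w(1-\epsilon)$, so $x\ge\epsilon-2\epsilon^2\ge8\epsilon/9$. By (2),
$$I_3\ge\chi(8\epsilon/9,2\epsilon/3)/4=\epsilon/126 .$$

In Cases 2 and 3, the group $S(\sigma)$ balances covariate 3 perfectly, and its other ratios are within $3\epsilon/2$ of 1. Each of those $2L$ bins contributes at most $2\epsilon^2\tau$ to $D$. By (1), $F^*\le2\epsilon^2\le\eta$.

Add $K-3$ copies of covariate 3. The bound on $F^*$ is unchanged, and every minimax solution has $F(S)\ge(K-2)\epsilon/126\ge K\sqrt\eta/600$. ■

Since $\mu\to0$ as $\min_mT_m\to\infty$, Theorems 3, 4 and 9 give, for $0<\eta\le1/200$ and every score $\psi$,
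$$\frac{K\eta^{1/3}}{48}\le W_{\psi^+}(\eta)\le4K\eta^{1/3},\qquad W_{\psi^-}(\eta)\le8K\sqrt\eta,\qquad W_\psi(\eta)\ge\frac{K\sqrt\eta}{600}.$$

## 6. Limitations and Future Research Directions

First, the results assume equal group sizes and at least one treated unit in every bin. The finite-sample terms involving $\mu$ are not claimed to be sharp.

Second, the lower bounds are worst-case statements, and their instances use more bins as $\eta$ decreases. They do not predict performance on typical data. The sequential heuristic of Sun and Nikolaev (2016, Algorithm 4) is not analyzed here.

Finally, Theorem 9 concerns the minimax form of the objective, not linear formulations in general. Since $\phi(\cdot,T_m)$ is convex, $F$ has an exact MIP formulation with one supporting line for each bin and each possible count. The minimax form uses one constraint per bin for a linear score, and the bounds above measure the price of that economy.

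## 7. Conclusion

For three or more covariates, equal group sizes and large bins, the minimax program proposed for MI based matching guarantees the cube root of the optimal MI, and no better order. Minimizing shortages lexicographically guarantees the square root, which is the best order available to any strictly unimodal score. Continuous two-sided ratio scores can leave a constant MI as the optimum tends to zero. That constant is determined by the threshold $(K-1)^2$ for the ratio of the upper to the lower tolerance.

## Appendix A. Proof of Lemma 6

The proof moves from the optimal group $G$ toward $S$, changing only units that must be changed. Implied constants depend only on $K,\ell,u$. Put
$$p_m=\min\{\lceil\ell T_m\rceil,S_m\},\qquad q_m=\max\{\lfloor uT_m\rfloor,S_m\}.$$
Both $S_m$ and $T_m$ lie in $[p_m,q_m]$. By (1), it suffices to find a control group $H$ with $p_m\le H_m\le q_m$ for all $m$ and $D(H)=O(D(G))$.

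Fix $\ell<\ell'<1<u'<u$ with $u'>(K-1)^2\ell'$. Call bin $m$ *critical* for a set $H$ if $\ell'H_m<p_m$ or $u'H_m>q_m$. In that case,
$$\frac{H_m}{T_m}<\frac{\ell+1/\tau_0}{\ell'}\qquad\text{or}\qquad\frac{H_m}{T_m}>\frac{u-1/\tau_0}{u'} .$$
For large $\tau_0$, the first bound is below 1 and the second is above 1. Hence there is a constant $\Gamma_1$ such that, for every set $H$,
$$\sum_{m\text{ critical for }H}(H_m+T_m)\le\Gamma_1D(H). \tag{12}$$

**Restoring the bin bounds.** Start with $H=G$. While some bin $m$ violates its bounds, make the appropriate move and *charge* it to $m$:

- If $H_m<p_m$, add a unit of $S\setminus H$ lying in $m$.
- If $H_m>q_m$, delete a unit of $H\setminus S$ lying in $m$.

The required unit exists because $p_m\le S_m\le q_m$. Each move decreases $|H\triangle S|$, so the process ends and no unit is moved twice.

Let $a_m$ and $r_m$ count the additions and deletions charged to $m$, with totals $a$ and $r$. Let $a'_m$ and $r'_m$ count the additions and deletions of units in $m$ that are charged to other bins. Every unit lies in $K$ bins, so
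$$\sum_ma'_m=(K-1)a,\qquad\sum_mr'_m=(K-1)r .$$
Only units of $G$ are deleted, so $r_m+r'_m\le G_m$. Added units are never deleted, so $a_m\le p_m\le T_m$.

Consider a bin that is not critical for $G$, so that $p_m\le\ell'G_m$ and $q_m\ge u'G_m$. The quantity $(H_m-G_m)^+$ starts at zero. It can rise only through an addition charged to another bin, and then by at most one. It falls by one at each deletion charged to $m$. If $r_m>0$, then just after the last such deletion its value is at least
$$q_m-G_m\ge(u'-1)G_m\ge(u'-1)r_m .$$
Therefore $a'_m-r_m\ge(u'-1)r_m$, that is, $r_m\le a'_m/u'$. This also holds when $r_m=0$.

Similarly, $(G_m-H_m)^+$ can rise only through a deletion charged to another bin, and it falls by one at each addition charged to $m$. If $a_m>0$, then just after the last such addition its value is at least
$$G_m-p_m\ge(1-\ell')G_m\ge(1-\ell')r'_m .$$
Therefore $a_m\le\ell'r'_m$, which also holds when $a_m=0$.

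Sum these inequalities over the noncritical bins. For the critical bins, use $r_m\le G_m$, $a_m\le T_m$ and (12). This gives
$$r\le\frac{K-1}{u'}\,a+\Gamma_1D(G),\qquad a\le(K-1)\ell'\,r+\Gamma_1D(G).$$
Since $(K-1)^2\ell'/u'<1$, it follows that $a+r=O(D(G))$.

**Restoring the size.** The set $H$ now satisfies all bin bounds, and its size differs from $N$ by at most $a+r$. Continue as follows for as long as possible.

- While $|H|>N$, delete a unit of $H\setminus S$ all of whose bins have $H_m>p_m$.
- While $|H|<N$, add a unit of $S\setminus H$ all of whose bins have $H_m<q_m$.

These moves preserve the bounds, and there are at most $a+r$ of them. By (3), the final set has $D(H)=O(D(G))$. If $|H|=N$, the proof is complete.

Suppose that the process stops with $|H|>N$. Then every unit of $H\setminus S$ lies in a bin with $H_m=p_m\ge1$, which is critical for $H$. By (12),
$$|S\setminus H|<|H\setminus S|\le\Gamma_1D(H).$$

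Suppose instead that it stops with $|H|<N$. Then every unit of $S\setminus H$ lies in a bin with $H_m=q_m\ge S_m$, which is critical for $H$. By (12),
$$|H\setminus S|<|S\setminus H|\le\Gamma_1D(H).$$

In either case, (3) gives $D(S)=O(D(G))$. Since $p_m\le S_m\le q_m$, the group $S$ itself has the required properties. ■
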